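\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\allowdisplaybreaks[4]
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Da}{\overset{\alpha}{D}}
\newcommand{\EDa}{\overset{\alpha}{E\!D}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\title{Expansion of the $\alpha$-divergence risk of the maximum likelihood estimator to all orders, uniformly in the number of parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheena expanded the $\alpha$-divergence risk of the maximum likelihood estimator up to order $n^{-2}$ in a model of fixed dimension $p$. We give the expansion to any order, with an error bound valid for all $n$ and $p$. The coefficient of $n^{-k}$ is $O(p^k)$, and the error after $\nu$ terms is $O((p/n)^{\nu+1})$, apart from the contribution of the event that the estimator leaves a fixed neighborhood of its target. For concave log-likelihoods and $|\alpha|<1$, that contribution obeys the same bound. The orders are sharp for every $\alpha$. The conditions concern a single observation, and the theorem extends to $f$-divergences and misspecified models. As an example, we compute the $n^{-3}$ term for logistic regression.
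\end{abstract}
\noindent
MSC(2010) \textit{Subject Classification}: Primary 62F12; Secondary 62E20

\section{Introduction}
The risk of the maximum likelihood estimator (m.l.e.) under $\alpha$-divergence is unchanged by reparametrization and by one-to-one transformations of the data. Sheena \cite{Sh1} therefore proposed it as a measure of how hard a model is to estimate. For a model with $p$ parameters and a sample of size $n$, Theorem 1 of \cite{Sh1} states that
\begin{equation}\label{old}
\EDa=\frac{p}{2n}+\frac{c_2}{n^2}+o(n^{-2}),
\end{equation}
and it expresses $c_2$ through the geometry of the model. Two questions arise when this formula is used to compare models or to choose a sample size:\\
1. How large must $n$ be, relative to $p$, for the formula to be accurate?\\
2. Do further terms improve the accuracy in the same range of $n$ and $p$?

The remainder in \eqref{old} answers neither question, because its dependence on the model is not specified. We show that the small quantity in the expansion is $p/n$. Under dimension-free bounds on the directional derivatives of the log-likelihood, each further term reduces the error bound by a factor $p/n$. No logarithm is lost, and no condition such as $p^2\ll n$ is needed.

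Formula \eqref{old} was preceded by the work of Komaki \cite{Ko} and Corcuera and Giummol\`e \cite{CG} on curved exponential families. It was later applied to regression \cite{Sh2} and extended, for Kullback--Leibler divergence, to misspecified models \cite{Sh3,Sh4}. These results are of second order and have $p$ fixed. For fixed $p$, stochastic expansions of the m.l.e. of higher order are classical \cite{BG,Mc}, and our formal series is the usual von Mises expansion \cite{vM}. What is new here is the control of the coefficients and of the remainder as $p$ grows.

For growing $p$, the closest results known to us are those of Spokoiny \cite{Sp} and Lin et al.\ \cite{Lin}; see also Portnoy \cite{Po}. In \cite{Sp}, finite sample expansions and risk bounds are obtained for $p\ll n$ under third and fourth order smoothness, when the random part of the log-likelihood is linear in the parameter. In \cite{Lin}, smooth functions of general $Z$-estimators are expanded to second order for $n\gtrsim p^{3/2}$, up to logarithms. Errors that are arbitrary powers of $p/n$ occur in the work of Koltchinskii \cite{Kol} and Koltchinskii and Wahl \cite{KW} on bias reduction, which covers log-concave exponential and location families. For logistic regression with Gaussian covariates, the limit as $p/n$ tends to a constant is known \cite{SC}, and the limiting equations are expanded for small $p/n$ in \cite{CM}. Our theorem gives every order of the risk of the m.l.e. itself, at finite $n$ and $p$, without a linear or Gaussian structure.

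The framework is as follows. Let $\{f(x;\theta)\mid\theta\in\Theta\}$ be a family of positive densities with respect to a measure $\mu$, where $\Theta\subset R^p$ is open, and put $l(x;\theta)=\log f(x;\theta)$. With $\alpha'=(1-\alpha)/2$,
$$
\Da[\theta:\theta']=\frac{1}{\alpha'(1-\alpha')}\Bigl\{1-\int f^{\alpha'}(x;\theta)f^{1-\alpha'}(x;\theta')\,d\mu\Bigr\},
$$
and $\alpha=\pm1$ correspond to the two Kullback--Leibler divergences. The observations $X,X_1,\dots,X_n$ are independent with a common law $P$, which need not belong to the model. The target is a point at which the expected score vanishes and the expected Hessian is negative definite. After an affine change of the parameter, the target is $0$ and
\begin{equation}\label{norm}
E[\nabla l(X;0)]=0,\qquad -E[\nabla^2l(X;0)]=I_p .
\end{equation}
When $P$ has density $f(x;0)$, the risk of $\hat\theta$ is $\EDa\triangleq E\bigl[\Da[\hat\theta:0]\bigr]$.

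Section 2 contains the main theorem and its corollaries. Section 3 treats examples, which also show that the theorem is sharp. Appendix 1 develops the probabilistic tools, and Appendix 2 completes the proofs and calculations.

We end this section with the notation and the conditions. The Euclidean norm is $|\cdot|$, the $L^t$ norm is $\|\cdot\|_t$, and $B_\rho=\{|\theta|\le\rho\}$. We write $Ph=E[h(X)]$, $P_nh=n^{-1}\sum_ah(X_a)$ and $L_n(\theta)=P_nl(\theta)$, often omitting the argument $x$. The $j$-th derivative in $\theta$ is the symmetric $j$-linear form $l^{(j)}$, and $[u^j]$ stands for $[u,\dots,u]$. The norm of a multilinear map is its supremum over unit vectors.

Let $s\ge3$ be an integer, and let $q\geq 2$ and $K\ge1$. We assume that $B\triangleq B_{1/K}\subset\Theta$ and that $l(x;\cdot)$ is of class $C^s$ near $B$. The following are required for all $\theta\in B$ and all unit vectors $u$.
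\begin{itemize}
\item[A.1] $\|l^{(j)}(X;0)[u^j]\|_q\le K$ for $1\le j\le s-1$.
\item[A.2] $\displaystyle\Bigl\|\sup_{\theta'\in B}\frac{|l^{(s)}(X;\theta')[u^s]|}{1+\sqrt p\,|\theta'-\theta|}\Bigr\|_q\le K$.
\item[A.3] $l(x;\theta)=-\psi(x;\theta)+h(x;\theta)+\Lambda(x)|\theta|^2/2$, where $\psi$ is convex on $B$, $\|\Lambda(X)\|_q\le K$, and $h$ is of class $C^3$ with $E\exp(|h^{(j)}(X;\theta)[u^j]|/K)\le2$ for $j=2,3$.
\item[A.4] The loss $\Phi$ satisfies $|\Phi(\theta)-\Pi(\theta)|\le K|\theta|^s$, where $\Pi(\theta)=\sum_{j=2}^{s-1}\Phi_j[\theta^j]/j!$ and each $\Phi_j$ is a symmetric form of norm at most $K$.
\end{itemize}
A concave log-likelihood satisfies A.3 with $h=\Lambda=0$. For fixed $p$, A.2 is the usual envelope condition. In that case A.3 follows from A.1 and A.2, with a larger $K$, by taking $h=0$ and $\Lambda=\sup_B\|l^{(2)}\|$.

\section{Uniform Expansion of the Risk of M.L.E.}
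We first define the coefficients. For $0\le j\le s-2$, regard
$$
G_j\triangleq P\,l^{(j+1)}(0),\qquad H_j\triangleq(P_n-P)\,l^{(j+1)}(0)
$$
as $j$-linear maps into $R^p$. By \eqref{norm}, $G_0=0$ and $G_1=-I_p$. Replace $P_n$ by $P+t(P_n-P)$ in the likelihood equation and solve it by a formal series $\sum_{m\geq1}t^m\theta_m$. This gives $\theta_1=H_0$ and, for $2\le m\le s-2$,
\begin{equation}\label{rec}
\theta_m=\sum_{j=2}^m\frac1{j!}\sum_{m_1+\dots+m_j=m}G_j[\theta_{m_1},\dots,\theta_{m_j}]
+\sum_{j=1}^{m-1}\frac1{j!}\sum_{m_1+\dots+m_j=m-1}H_j[\theta_{m_1},\dots,\theta_{m_j}],
\end{equation}
where all $m_i\ge1$. The part of the loss of degree $m$ is
\begin{equation}\label{Qm}
Q_m\triangleq\sum_{j=2}^m\frac1{j!}\sum_{m_1+\dots+m_j=m}\Phi_j[\theta_{m_1},\dots,\theta_{m_j}],\qquad 2\le m\le s-1 .
\end{equation}
Let $\Xi_1,\Xi_2,\dots$ list the components of the centered derivatives $l^{(j)}(X;0)-Pl^{(j)}(0)$. Then $Q_m=\sum Q^{i_1\dots i_m}(P_n\Xi_{i_1})\cdots(P_n\Xi_{i_m})$, with coefficients that do not depend on $n$. Writing moments in terms of cumulants, we obtain
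\begin{equation}\label{cmk}
E[Q_m]=\sum_{m/2\le k\le m-1}\frac{c_{m,k}}{n^k},\qquad
c_{m,k}\triangleq\sum_{i_1,\dots,i_m}Q^{i_1\dots i_m}\sum_\pi\prod_{b\in\pi}\operatorname{cum}(\Xi_{i_j}:j\in b).
\end{equation}
Here $\pi$ runs over the partitions of $\{1,\dots,m\}$ into $m-k$ blocks of size at least two. Finally, put
\begin{equation}\label{ck}
c_k\triangleq\sum_{m=k+1}^{2k}c_{m,k},\qquad 1\le k<s/2 .
\end{equation}

\begin{theo}\label{main}
For every $s\ge3$ there is $q=q(s)$, and for every $K\geq1$ there are $r\in(0,1/K)$ and $C$ depending only on $s$ and $K$, with the following property. Suppose that A.1--A.4 hold. Let $\hat\theta$ be any estimator, and put
$$
\Omega\triangleq\{|\hat\theta|\le r,\ \nabla L_n(\hat\theta)=0\}.
$$
Then $|c_k|\le Cp^k$ for $1\le k<s/2$, and for all $n$ and $p$,
\begin{equation}\label{mainbound}
\Bigl|E[\Phi(\hat\theta)\one_\Omega]-\sum_{1\le k<s/2}\frac{c_k}{n^k}\Bigr|\le C\Bigl(\frac pn\Bigr)^{s/2}+\Pr(\Omega^c).
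\end{equation}
Moreover, $\Pr(\Omega^c)\le C(p/n)^{s/2}$ in each of the following cases:
\begin{itemize}
\item[(a)] $\Theta$ is convex, $l(x;\cdot)$ is concave, and $\hat\theta$ is an m.l.e. whenever one exists;
\item[(b)] $\hat\theta$ maximizes the likelihood over $B_r$.
\end{itemize}
\end{theo}

The proof is in Section \ref{pfmain}. It cannot proceed by bounding the norms of the $H_j$. In logistic regression with Gaussian covariates and true parameter zero, $l^{(4)}(0)[u^4]=2(u\cdot Z)^4$. Taking $u$ parallel to the first covariate vector shows that $\|H_3\|$ is at least of order $p^2/n$ when $p^2\gg n$. We use instead the fact that the arguments of $H_j$ in \eqref{rec} depend only weakly on each observation. On such arguments, $H_j$ acts as if its norm were $\sqrt{p/n}$.

For fixed $p$, the case $s=5$ uses five derivatives, as \cite{Sh1} does, and gives two terms with error $O(n^{-5/2})$. The hypotheses of \cite{Sh1} include bounded moments of $\sqrt n\,\hat\theta$. For the m.l.e., a bounded fifth moment gives $\Pr(\Omega^c)=O(n^{-5/2})$, with or without concavity. Since $P$ need not belong to the model, Theorem \ref{main} also continues the expansion of \cite{Sh3} to all orders.

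We now specialize to divergences. Let $\varphi\in C^s(0,\infty)$ satisfy $\varphi(1)=\varphi'(1)=0$ and $\varphi''(1)=1$, and put
$$
g(w)=\varphi(e^w),\qquad w_\theta=l(X;\theta)-l(X;0),\qquad D_\varphi(\theta)=E[g(w_\theta)] .
$$
\begin{itemize}
\item[A.5] $P$ has density $f(x;0)$, and $\|e^{w_\theta}\|_2\le K$, $\|g^{(j)}(w_\theta)\|_2\le K$ for $\theta\in B$, $1\le j\le s$.
\end{itemize}
Denote partial derivatives of $l$ at $0$ by subscripts. The skewness tensor is $T_{ijk}=E[l_il_jl_k]$, and the second fundamental form of the $e$-connection is $a_{ij}=l_{ij}+\delta_{ij}-\sum_kE[l_{ij}l_k]l_k$. Put $\gamma_j=g^{(j)}(0)$, $\kappa=E|\nabla l|^4-p(p+2)$, and
\begin{align*}
A_1&=E[(\tr a)^2],&N_1&=E[(\tr a)|\nabla l|^2],&T_1&=\sum_k\Bigl(\sum_iT_{iik}\Bigr)^2,\\
A_2&=E[\tr a^2],&N_2&=E\bigl[a[\nabla l,\nabla l]\bigr],&T_2&=\sum_{i,j,k}T_{ijk}^2 .
\end{align*}

\begin{coro}\label{fdiv}
Under A.1--A.3 and A.5, the conclusions of Theorem \ref{main} hold for $\Phi=D_\varphi$. We have $c_1=p/2$ and, if $s\ge5$,
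\begin{equation}\label{c2}
\begin{split}
24c_2={}&18A_2-9A_1+(6\gamma_3-24)N_1+(12\gamma_3-24)N_2+(15-6\gamma_3)T_1\\
&+(18-8\gamma_3)T_2+(3\gamma_4-12)\kappa+3(1-2\gamma_3+\gamma_4)p(p+2).
\end{split}
\end{equation}
\end{coro}

The proof is in Section \ref{pffdiv}. For $\alpha$-divergence,
$$
g(w)=\frac{e^{\alpha'w}-1-\alpha'(e^w-1)}{\alpha'(\alpha'-1)},\qquad\gamma_3=1+\alpha',\qquad\gamma_4=1+\alpha'+(\alpha')^2,
$$
where $g$ is defined by continuity at $\alpha'=0,1$. Then \eqref{c2} is the coefficient in Theorem 1 of \cite{Sh1}. To compare the two, note that the quantity $\overset{e}{F}$ of that paper is $N_1+2N_2+\kappa-T_2$, its contracted curvature is $A_2-A_1+N_2-N_1$, and its two inner products of the $e$- and $m$-fundamental forms are $A_1+N_1$ and $A_2+N_2$.

\begin{coro}\label{adiv}
Let $\nu\ge1$. Suppose that $P$ has density $f(x;0)$, that A.1--A.3 hold with $s=2\nu+2$, and that $E\exp\{(|\alpha|+3)|w_\theta|\}\le K$ for $\theta\in B$. If $|\alpha|<1$, then in cases (a) and (b),
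\begin{equation}\label{alpha}
\Bigl|\EDa-\frac p{2n}-\sum_{k=2}^\nu\frac{c_k}{n^k}\Bigr|\le C\Bigl(\frac pn\Bigr)^{\nu+1}\qquad\text{for all $n$ and $p$},
\end{equation}
where $C$ and $r$ depend only on $\nu,K,\alpha$. If $|\alpha|\ge1$, the same holds with $\EDa$ replaced by $E\bigl[\Da[\hat\theta:0]\one_\Omega\bigr]$ or by $E\bigl[\min(\Da[\hat\theta:0],1)\bigr]$.
\end{coro}
\begin{proof}
The exponential moment gives A.5 with a larger $K$. For $|\alpha|<1$ the divergence is at most $4/(1-\alpha^2)$, so $\Omega^c$ contributes at most a constant times $\Pr(\Omega^c)$. The truncated loss is also bounded, and by A.4 it equals the divergence on a ball whose radius depends only on $\nu,K,\alpha$.
\end{proof}

Some modification of the risk is unavoidable for general $\alpha$. In the model $N(0,\sigma^2)$ with $\alpha=-3$, the divergence is infinite when $\hat\sigma^2\ge2\sigma^2$. The risk is then infinite for every $n$.

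\section{Examples}
In the following examples the conditions hold for every $s$, with $K$ independent of $p$. This is a real restriction on a sequence of models. For instance, $K$ is unbounded for multinomial models with a growing number of categories.

\bigskip\noindent
--\textit{Example 1}--

Two normal models show that the orders in Theorem \ref{main} are sharp. For $N_p(\theta,I_p)$ and $\lambda=(1-\alpha^2)/4\ne0$, we have $\hat\theta=\theta_1\sim N_p(0,I_p/n)$ and $\Da[\theta:0]=(1-e^{-\lambda|\theta|^2/2})/\lambda$. Hence
$$
c_k=\frac{(-\lambda)^{k-1}}{2^kk!}\,p(p+2)\cdots(p+2k-2).
$$
Thus $c_k$ has exact order $p^k$. Applying Corollary \ref{adiv} with one more term shows that the error after $\nu$ terms has exact order $(p/n)^{\nu+1}$ when $p/n$ is small.

For $\alpha=\pm1$, take $Y=\theta\cdot Z+e$, with $Z\sim N_p(0,I_p)$ and $e\sim N(0,1)$ independent. The divergence is $|\theta|^2/2$. The mean of the inverse Wishart distribution gives, for $n>p+1$,
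\begin{equation}\label{ols}
\overset{\pm1}{E\!D}=\frac{p}{2(n-p-1)}=\sum_{k\ge1}\frac{p(p+1)^{k-1}}{2n^k}.
\end{equation}
For fixed $p$, $E|\hat\theta|^4$ is eventually bounded and $\Pr(\Omega^c)$ decreases faster than any power of $n$. The coefficients in \eqref{ols} are therefore the $c_k$. The relative error after $\nu$ terms is exactly $((p+1)/n)^\nu$, so it tends to zero if and only if $p/n\to0$.

\bigskip\noindent
--\textit{Example 2}--

Consider an exponential family $l(x;\theta)=\theta\cdot t(x)-\Psi(\theta)$, with $P$ as the base measure and with $t(X)$ centered and isotropic. Suppose that $E\exp(|u\cdot t(X)|/K_0)\le2$ for all unit $u$. On a ball whose radius depends only on $K_0$, the likelihood ratios are bounded in $L^2$. By the Cauchy--Schwarz inequality, the cumulants $\Psi^{(j)}(\theta)[u^j]$ are bounded on that ball. All the conditions of Corollary \ref{adiv} follow, and we are in case (a).

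A curved subfamily $\eta(\theta)\cdot t(x)-\Psi(\eta(\theta))$ is also covered, provided that $t$ has dimension at most $K_0p$, $\eta(0)=0$, $\eta^{(1)}(0)$ is an isometry, and the first $s+1$ derivatives of $\eta$ have bounded norms. Here A.3 holds with $h=l$, and the denominator in A.2 absorbs the factor $\||t(X)|\|_q=O(\sqrt p)$.

For $N_d(0,\Sigma)$ we have $p=d(d+1)/2$, and we may take $\Sigma=I_d$. A unit score is $X^tUX-\tr U$, with $U$ symmetric and $2\tr U^2=1$, so $K_0$ is an absolute constant. An orthonormal basis $U_i$ satisfies $\sum_iU_iMU_i=(M^t+(\tr M)I_d)/4$ for every matrix $M$. Together with
$$
T_{ijk}=8\tr(U_iU_jU_k),\qquad\kappa=16\sum_{i,j}\tr(2U_i^2U_j^2+U_iU_jU_iU_j),
$$
this gives $T_1=2d(d+1)^2$, $T_2=d^3+3d^2+4d$ and $\kappa=2d^3+5d^2+5d$. Since $a=0$,
\begin{align*}
24c_2={}&3\alpha'(\alpha'-1)p(p+2)+(\alpha')^2(6d^3+15d^2+15d)\\
&-\alpha'(14d^3+33d^2+29d)+10d^3+21d^2+13d .
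\end{align*}
For $\alpha\ne\pm1$ this has order $p^2$. It corrects the cubic polynomial in Example 2 of the September 2017 version of \cite{Sh1}, where $d$ was used in place of $p$ in $p(p+2)$ and $T_1$ was evaluated as $2d(d+2)^2$.

\bigskip\noindent
--\textit{Example 3}--

In logistic regression with random covariates, $X=(Y,Z)$ with $Y=\pm1$. After scaling the parameter by two,
$$
l(X;\beta)=Y\beta\cdot Z-\log\cosh(\beta\cdot Z)-\log2 .
$$
Suppose that $E[ZZ^t]=I_p$, that $E\exp(|u\cdot Z|/K_0)\le2$ for unit $u$, and that the true parameter satisfies $|\beta|\le K_0$. The Cauchy--Schwarz and Chebyshev inequalities give $E[(u\cdot Z)^2\one_{|\beta\cdot Z|>L}]\le C/L$, so the Fisher information lies between $cI_p$ and $I_p$. Also $|l^{(j)}[u^j]|\le C_j|u\cdot Z|^j$ at every parameter value, and $l$ is concave. Hence Corollary \ref{adiv} applies to the m.l.e.

For $Z\sim N_p(0,I_p)$ and $\beta=0$, we obtain (see Section \ref{pflog})
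\begin{align}
c_2&=\frac{p(p+1)}2+\frac{\varphi_4}8\,p(p+2),\label{log2}\\
c_3&=\frac{p(6p^2+18p+13)}2+\Bigl(\frac{3\varphi_4}4-6\Bigr)p(p+2)(p+3)\nonumber\\
&\quad+\Bigl(\frac{17}6-\frac{5\varphi_4}6+\frac{\varphi_6}{48}\Bigr)p(p+2)(p+4),\label{log3}
\end{align}
where $\varphi_j=\varphi^{(j)}(1)$. For $\alpha$-divergence, $\varphi_j=(\alpha'-2)\cdots(\alpha'-j+1)$. In particular, these three terms give the Hellinger risk with error at most $C(p/n)^4$, where $C$ is an absolute constant.

Linear regression with Student errors of known law and isotropic sub-Gaussian covariates is handled in the same way. The log-likelihood is not concave, but A.3 holds with $h=C(\theta\cdot Z)^2$, so case (b) applies.

\section{Appendix 1}
Put $\ep=\sqrt{p/n}$. Throughout this section $n\ge p$. Constants $c,C$, and those implied by $\lesssim$, never depend on $n$ or $p$. The polarization identity
$$
F[u_1,\dots,u_j]=\frac1{2^jj!}\sum_{e\in\{\pm1\}^j}e_1\cdots e_j\,F\Bigl[\Bigl(\sum_ie_iu_i\Bigr)^j\Bigr]
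$$
extends the bounds in A.1--A.3 to unequal unit vectors. Taylor's formula at $0$ then gives
\begin{equation}\label{mixed}
\|l^{(j)}(X;\theta)[u_1,\dots,u_j]\|_q\le C,\qquad\theta\in B,\quad1\le j\le s .
\end{equation}

\subsection{Vectors Depending Weakly on Each Observation}
The first lemma bounds the cost of evaluating a random form at arguments that depend on it. Separating the effect of one observation in this way is the leave-one-out idea, familiar from high-dimensional regression \cite{EK}.

\begin{lemma}\label{dec}
Let $F(x;\theta)$, $\theta\in B$, be $(j+1)$-linear forms, continuous in $\theta$, such that
\begin{equation}\label{env}
\Bigl\|\sup_{\theta'\in B}\frac{|F(X;\theta')[u_1,\dots,u_{j+1}]|}{1+\sqrt p\,|\theta'-\theta|}\Bigr\|_q\le C
\end{equation}
for all $\theta\in B$ and all unit vectors $u_i$. Let $X$ be independent of a $\sigma$-field $\mathcal F$. Let $\vartheta\in B$ and $U_i\in R^p$ be random vectors, and let $\vartheta'\in B$ and $U_i'\in R^p$ be $\mathcal F$-measurable. Put
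$$
Y=F(X;\vartheta)[U_1,\dots,U_j,\cdot\,],\qquad
W=(1+\sqrt p\,|\vartheta-\vartheta'|)\prod_{i=1}^j\bigl(|U_i'|+\sqrt p\,|U_i-U_i'|\bigr).
$$
Then, for $1\le t\le q/2$,
$$
\|Y\|_t\lesssim\sqrt p\,\|W\|_{2t},\qquad\|E[Y|\mathcal F]\|_t\lesssim\|W\|_{2t}.
$$
\end{lemma}
\begin{proof}
Take one more pair $U_{j+1},U_{j+1}'$ of the same kind, and write $U_i=U_i'+U_i''$. Expand $Y\cdot U_{j+1}$ into $2^{j+1}$ terms. Consider the term that has $U_i''$ in the positions $i\in J$ and $U_i'$ elsewhere. Expand the $U_i''$ in an orthonormal basis. By the Cauchy--Schwarz inequality, the absolute value of this term is at most
$$
\xi_J\,p^{|J|/2}(1+\sqrt p\,|\vartheta-\vartheta'|)\prod_{i\notin J}|U_i'|\prod_{i\in J}|U_i''| .
$$
Here $\xi_J^2$ is the average of the squared supremum in \eqref{env} over the $p^{|J|}$ choices of basis vectors $u_i$, $i\in J$, with $\theta=\vartheta'$ and $u_i=U_i'/|U_i'|$ for $i\notin J$. (The direction of a zero vector is chosen arbitrarily.) Given $\mathcal F$, all these arguments are fixed, so Minkowski's inequality in $L^{q/2}$ gives $\|\xi_J\|_q\le C$. Consequently
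$$
|Y\cdot U_{j+1}|\le\xi\,W\bigl(|U_{j+1}'|+\sqrt p\,|U_{j+1}''|\bigr),\qquad\|\xi\|_q\lesssim1 .
$$
For the first assertion, take $U_{j+1}=Y/|Y|$ and $U_{j+1}'=0$. For the second, let $U_{j+1}=U_{j+1}'$ be the direction of $E[Y|\mathcal F]$, so that $|E[Y|\mathcal F]|=E[Y\cdot U_{j+1}|\mathcal F]$. H\"older's inequality finishes the proof.
\end{proof}

Let $X_1',\dots,X_n'$ be an independent copy of the sample. For a function $V$ of both samples, let $V^a$ be the result of exchanging $X_a$ and $X_a'$, and put $\Delta_aV=V-V^a$. The exchanges commute and preserve the joint law. Let $E_a$ denote integration over $X_a$ alone, and put $\bar E_a=1-E_a$. For a set $S$ of indices, $V^S,\Delta_S,E_S,\bar E_S$ are the corresponding compositions.

The next lemma is a version, for independent vectors, of the fluctuation averaging argument of random matrix theory \cite{EKYY}.

\begin{lemma}\label{avg}
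Let $I\subset\{1,\dots,n\}$, and let $t$ be a positive even integer. Suppose that the random vectors $Z_a$, $a\in I$, do not depend on $(X_b')_{b\in I}$, and that
$$
\|\Delta_SZ_a\|_t\le\sigma n^{-|S|/2}\qquad\text{for }S\subset I\setminus\{a\},\ |S|\le t-1 .
$$
Then $\|\sum_{a\in I}\bar E_aZ_a\|_t\le C_t\sqrt n\,\sigma$.
\end{lemma}
\begin{proof}
Integrating $\Delta_SZ_a$ over $(X_b')_{b\in S}$ gives $\bar E_SZ_a$. Hence the assumed bound also holds for $\bar E_SZ_a$.

Expand $E|\sum_a\bar E_aZ_a|^t$ as a sum over $(a_1,\dots,a_t)\in I^t$ of expectations of products of $t/2$ inner products. Fix a tuple, and let $J$ be the set of indices that occur in it exactly once. Decompose its $i$-th factor as
$$
\bar E_{a_i}Z_{a_i}=\sum_{S_i\subset J\setminus\{a_i\}}\bar E_{S_i}E_{J\setminus(S_i\cup\{a_i\})}\bar E_{a_i}Z_{a_i}.
$$
The summand has $L^t$ norm at most $2\sigma n^{-|S_i|/2}$. Suppose that some $b\in J$ lies in none of $S_1,\dots,S_t$. Then the factor with $a_i=b$ is annihilated by $E_b$, and the other factors do not depend on $X_b$, so the expectation vanishes. In all remaining terms $\sum_i|S_i|\ge|J|$. By H\"older's inequality, the tuple contributes at most $C_t\sigma^tn^{-|J|/2}$.

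A tuple with $|J|=m$ has at most $(t+m)/2$ distinct entries, so there are at most $C_tn^{(t+m)/2}$ such tuples. Summing over $m$ gives $C_t\sigma^tn^{t/2}$.
\end{proof}

For a function $V$ of $X_1,\dots,X_n$, we write $V\prec\sigma$ if, for every $m$ and $t$,
\begin{equation}\label{prec}
\|\Delta_SV\|_t\le C\sigma n^{-|S|/2}\qquad\text{for all $S$ with }0\le|S|\le m .
\end{equation}
This is understood to hold once $q$ exceeds a number depending only on $s,m,t$, with $C$ depending only on $s,K,m,t$. Each such estimate below is deduced from finitely many earlier ones, and the proof of Theorem \ref{main} uses finitely many in all. This determines $q(s)$.

\begin{lemma}\label{alg}
Let $0\le j\le s-1$, let $V_i\prec\sigma_i$ for $1\le i\le j$, and put $\sigma=\prod_i\sigma_i$.
\begin{itemize}
\item[(i)] If $G$ is a nonrandom multilinear map of bounded norm, then $G[V_1,\dots,V_j]\prec\sigma$.
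\item[(ii)] If $j\le s-2$, then $H_j[V_1,\dots,V_j]\prec\ep\sigma$.
\end{itemize}
In particular, $\theta_m\prec\ep^m$ and $Q_m\prec\ep^m$.
\end{lemma}
\begin{proof}
Telescoping and induction on $|S|$ give the product rule
\begin{equation}\label{leib}
\Delta_SG[V_1,\dots,V_j]=\sum_{S_1\sqcup\dots\sqcup S_j=S}G[U_1,\dots,U_j],\qquad U_i=(\Delta_{S_i}V_i)^{S_{i+1}\cup\dots\cup S_j},
\end{equation}
where the $S_i$ may be empty. Part (i) follows by H\"older's inequality.

For (ii), let $F(x)=l^{(j+1)}(x;0)-Pl^{(j+1)}(0)$ and $Y_a=F(X_a)[V_1,\dots,V_j,\cdot\,]$. The vector to be estimated is $n^{-1}\sum_aY_a$. We claim that, for $a\notin S$,
\begin{equation}\label{two}
\|\Delta_SY_a\|_t\lesssim\sqrt p\,\sigma n^{-|S|/2},\qquad\|E_a\Delta_SY_a\|_t\lesssim\ep\sigma n^{-|S|/2}.
\end{equation}
Formula \eqref{leib} applies with $G=F(X_a)$. The vector $U_i^a$ does not depend on $X_a$, and for every $t$,
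\begin{equation}\label{split}
\|U_i^a\|_t\lesssim\sigma_in^{-|S_i|/2},\qquad\sqrt p\,\|\Delta_aU_i\|_t\lesssim\ep\sigma_in^{-|S_i|/2}.
\end{equation}
Apply Lemma \ref{dec} with $\vartheta=\vartheta'=0$, with $U_i'=U_i^a$, and with $\mathcal F$ generated by all variables except $X_a$. Since $\ep\le1$, this gives the first bound in \eqref{two}.

Because $F$ is centered, $E_aF(X_a)[U_1^a,\dots,U_j^a,\cdot\,]=0$. Therefore
$$
E_aF(X_a)[U_1,\dots,U_j,\cdot\,]=\sum_{i=1}^jE_aF(X_a)[U_1^a,\dots,U_{i-1}^a,\Delta_aU_i,U_{i+1},\dots,U_j,\cdot\,].
$$
Apply the second assertion of Lemma \ref{dec} to each summand, now with $U_i'=0$ in position $i$. By \eqref{split}, that position supplies a factor $\ep$. This proves \eqref{two}.

Finally,
$$
\Delta_S\sum_aY_a=\sum_{a\in S}\Delta_SY_a+\sum_{a\notin S}E_a\Delta_SY_a+\sum_{a\notin S}\bar E_a\Delta_SY_a .
$$
Each of the three sums has $L^t$ norm $\lesssim\sqrt{np}\,\sigma n^{-|S|/2}$. For the first, use $\|\Delta_SY_a\|_t\le2\|\Delta_{S\setminus\{a\}}Y_a\|_t$ and the first bound in \eqref{two}. For the second, use the second bound. For the third, use Lemma \ref{avg} with $I=S^c$ and $Z_a=\Delta_SY_a$; its hypothesis is again the first bound. Division by $n$ proves (ii). The last assertion follows by induction from \eqref{rec} and \eqref{Qm}.
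\end{proof}

\subsection{Stability of the Likelihood Equation}
We need to know that an approximate root of the likelihood equation is close to an exact one. Lower bounds for nonnegative empirical quantities can be obtained from few moments by truncation, as in \cite{KM,Ol}. In the next lemma, convexity and a volume argument extend such a bound from a net to the whole ball, without a factor $\log p$.

\begin{lemma}\label{cvx}
Let $0<r\le1/2$. Suppose that $\psi(x;\cdot)$ is convex and of class $C^2$ on $B_{2r}$, and that $\|\psi^{(2)}(X;\theta)[u,u]\|_2\le K$ there for all unit $u$. Given $\eta>0$, there are $c,C>0$ depending only on $K,r,\eta$ with the following property. For $0<\delta\le1$, outside an event of probability at most $\exp\{Cp\log(2/\delta)-cn\}$,
$$
(P_n-P)\bigl(\nabla\psi(\theta')-\nabla\psi(\theta)\bigr)\cdot(\theta'-\theta)\ge-\eta|\theta'-\theta|^2
$$
for all $\theta,\theta'\in B_r$ with $|\theta'-\theta|\ge\delta$.
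\end{lemma}
\begin{proof}
Subtracting the affine part of $\psi$ at $0$, we may assume that
\begin{equation}\label{lip}
\|\psi(X;y)-\psi(X;y')\|_1\le K|y-y'|,\qquad y,y'\in B_{2r}.
\end{equation}
Put $\tau=\min\{1/2,\eta/(4K)\}$, $L=4K^2/\eta$ and $\beta=\min\{1/4,\eta/(192L)\}$. For $v=\theta'-\theta$, define
\begin{align*}
\mathcal J(\theta,\theta')&=\tau^{-1}\{\psi(\theta)-\psi(\theta+\tau v)+\psi(\theta')-\psi(\theta'-\tau v)\}\\
&=\int_0^1\min\Bigl(1,\frac t\tau,\frac{1-t}\tau\Bigr)\psi^{(2)}(\theta+tv)[v,v]\,dt .
\end{align*}
Then $0\le\mathcal J\le(\nabla\psi(\theta')-\nabla\psi(\theta))\cdot v$. The expectations of the last two quantities differ by at most $K\tau|v|^2\le\eta|v|^2/4$. It is therefore enough to prove
\begin{equation}\label{goal}
(P_n-P)\mathcal J(\theta,\theta')\ge-3\eta|v|^2/4 .
\end{equation}
Let $\sigma=c_0\delta^2$, where $c_0\le r/3$ will be chosen below. Let $\mathcal N\subset B_r$ be a $\sigma$-net with at most $(3/\sigma)^p$ points.

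\textit{Step 1.} For distinct $\theta_0,\theta_0'\in\mathcal N$, the variable $\xi=\mathcal J(\theta_0,\theta_0')/|\theta_0'-\theta_0|^2$ is nonnegative and $\|\xi\|_2\le K$. Hence $P\min(\xi,L)\ge P\xi-\eta/4$. By Hoeffding's inequality,
\begin{equation}\label{net}
P_n\min(\xi,L)\ge P\xi-\eta/2
\end{equation}
except with probability $e^{-cn}$.

\textit{Step 2.} Fix $z_0\in B_r$. Call $y\in z_0+B_{3\sigma}$ bad if
$$
|\psi(X_a;y)-\psi(X_a;z_0)|>3K\sigma/\beta
$$
for more than $2\beta n$ indices $a$. By \eqref{lip} and the inequalities of Markov and Hoeffding, a given $y$ is bad with probability at most $e^{-2\beta^2n}$. By Fubini's theorem and Markov's inequality, the bad points have volume less than $\operatorname{vol}(B_\sigma)/4$, except with probability $4\cdot3^pe^{-2\beta^2n}$.

Suppose that this volume bound holds, and let $|z-z_0|\le\sigma$. The set of $\zeta\in B_\sigma$ for which one of $z+\zeta$, $z-\zeta$, $z+2\zeta$ is bad has volume less than $3\operatorname{vol}(B_\sigma)/4$. Choose $\zeta\in B_\sigma$ outside this set. Convexity gives
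$$
2\psi(z+\zeta)-\psi(z+2\zeta)\le\psi(z)\le\{\psi(z+\zeta)+\psi(z-\zeta)\}/2 .
$$
Thus, for every $z\in z_0+B_\sigma$,
\begin{equation}\label{most}
|\psi(X_a;z)-\psi(X_a;z_0)|\le9K\sigma/\beta\quad\text{for all but at most $6\beta n$ indices $a$.}
\end{equation}

\textit{Step 3.} By a union bound, outside an event of the stated probability, \eqref{net} holds for all distinct pairs in $\mathcal N$, and \eqref{most} holds for all the centers $z_0=\theta_0+t(\theta_0'-\theta_0)$ with $t\in\{0,\tau,1-\tau,1\}$.

Given $\theta,\theta'$ with $|v|\ge\delta$, choose nearest net points $\theta_0,\theta_0'$, which are distinct. Apply \eqref{most} to the four points in the definition of $\mathcal J(\theta,\theta')$. For the at most $24\beta n$ exceptional indices, use $\mathcal J\ge0$. We obtain
\begin{align*}
P_n\mathcal J(\theta,\theta')&\ge|\theta_0'-\theta_0|^2\{P_n\min(\xi,L)-24\beta L\}-36K\sigma/(\beta\tau)\\
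&\ge P\mathcal J(\theta,\theta')-5\eta|v|^2/8-C'\sigma .
\end{align*}
The second line uses \eqref{net} and \eqref{lip}, and $C'$ depends only on $K$ and $\eta$. Taking $c_0\le\eta/(8C')$ gives \eqref{goal}.
\end{proof}

By \eqref{norm} and \eqref{mixed} with $j=3$, we can fix $r\le1/(2K)$, depending only on $s$ and $K$, such that $-Pl^{(2)}(\theta)\ge I_p/2$ on $B_r$. This is the radius in Theorem \ref{main}.

\begin{lemma}\label{stab}
There is $\ep_0>0$, depending only on $s$ and $K$, with the following property. If $\ep\le\ep_0$ and $\delta=\ep^{s-1}$, then there is an event $\mathcal G$ with $\Pr(\mathcal G^c)\lesssim\ep^s$ on which
\begin{equation}\label{mono}
-\bigl(\nabla L_n(\theta')-\nabla L_n(\theta)\bigr)\cdot(\theta'-\theta)\ge|\theta'-\theta|^2/4
\end{equation}
for all $\theta,\theta'\in B_r$ with $|\theta'-\theta|\ge\delta$. In particular, on $\mathcal G$,
\begin{equation}\label{inv}
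|\theta'-\theta|\le\delta+4|\nabla L_n(\theta')-\nabla L_n(\theta)|\qquad\text{for all }\theta,\theta'\in B_r .
\end{equation}
\end{lemma}
\begin{proof}
The expectation of the left side of \eqref{mono} is at least $|\theta'-\theta|^2/2$. It suffices to show that each of the three parts of $l$ in A.3 lowers it by at most $|\theta'-\theta|^2/12$.

For $\psi$, use Lemma \ref{cvx} with $\eta=1/12$. Its moment condition follows from \eqref{mixed} and A.3. Since $p\log(2/\delta)=n\ep^2\log(2\ep^{1-s})$, the exceptional probability is at most $e^{-cn}$ when $\ep_0$ is small.

For $\Lambda$, the Marcinkiewicz--Zygmund inequality gives $\Pr(|(P_n-P)\Lambda|>1/12)\lesssim n^{-s/2}$.

For $h$, we use Bernstein's inequality \cite[Section 2.8]{Ve}: if $Ee^{|\xi|/b}\le2$, then $\Pr(|(P_n-P)\xi|>bt)\le2e^{-cn\min(t,t^2)}$. Let $u$ run over a $1/4$-net of the unit sphere with at most $9^p$ points. Let $\mathcal N_i$ be a $2^{-i}$-net of $B_r$ with at most $(3\cdot2^i)^p$ points, where $\mathcal N_0=\{0\}$. For $i\geq1$ and $\theta\in\mathcal N_i$, let $\theta^-$ be a nearest point of $\mathcal N_{i-1}$, and put $\xi=(h^{(2)}(\theta)-h^{(2)}(\theta^-))[u,u]$. For $i=0$, put $\xi=h^{(2)}(0)[u,u]$. By A.3 and Jensen's inequality, we may take $b=C2^{-i}$. All these variables therefore satisfy $|(P_n-P)\xi|\le(i+1)2^{-i}/96$, except with probability
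$$
\sum_{i\ge0}2\cdot9^p(3\cdot2^i)^pe^{-cn(i+1)}\lesssim e^{-cn/2},
$$
again for small $\ep_0$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net. Summing over $i$ and using continuity, we get $\sup_{B_r}\|(P_n-P)h^{(2)}\|\le2\cdot4/96=1/12$.

Each exceptional probability is $\lesssim n^{-s/2}\le\ep^s$.
\end{proof}

\section{Appendix 2 -Complementary Proof-}
\subsection{Proof of Theorem \ref{main}}\label{pfmain}
-\textit{ Bounds on the coefficients }-\\
By Lemma \ref{alg}, $|E[Q_m]|\le C$ for all $n\ge p$. Take $n=p,2p,\dots,mp$ in \eqref{cmk}. The polynomial $\sum_k(c_{m,k}p^{-k})x^k$ has degree less than $m$ and is bounded by $C$ at $x=1,1/2,\dots,1/m$. Lagrange interpolation gives $|c_{m,k}|\lesssim p^k$, and hence $|c_k|\lesssim p^k$. With $Q=\sum_{m=2}^{s-1}Q_m$, it follows that
\begin{equation}\label{EQ}
\Bigl|E[Q]-\sum_{1\le k<s/2}c_kn^{-k}\Bigr|\lesssim\ep^s\qquad(n\ge p).
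\end{equation}
The loss is bounded on $B$ by A.4. If $\ep>\ep_0$, all remaining assertions of the theorem therefore hold with a large enough $C$. From now on $\ep\le\ep_0$, and we decrease $\ep_0$ so that $\delta\le r$.

\medskip\noindent
-\textit{ An approximate root }-\\
Put $M=s-2$, $\tilde\theta=\theta_1+\dots+\theta_M$ and $\mathcal E=\{|\tilde\theta|\le r/2\}$. Then $\tilde\theta\prec\ep$, so $\Pr(\mathcal E^c)\lesssim\ep^s$. We prove that
\begin{equation}\label{root}
\|\one_{\mathcal E}\nabla L_n(\tilde\theta)\|_2\lesssim\ep^{M+1}.
\end{equation}
For $\theta\in B$, Taylor's formula gives
\begin{equation}\label{tay}
\nabla L_n(\theta)=\sum_{j=0}^M\frac1{j!}(G_j+H_j)[\theta^j]+P_nR(\theta),
\end{equation}
where the remainder and its derivative in a direction $v$ are
\begin{align}
R(x;\theta)&=\int_0^1\frac{(1-w)^M}{M!}\,l^{(s)}(x;w\theta)[\theta^{M+1},\cdot\,]\,dw,\label{R0}\\
\nabla R(x;\theta)v&=\int_0^1\frac{(1-w)^{M-1}}{(M-1)!}\,l^{(s)}(x;w\theta)[\theta^M,v,\cdot\,]\,dw.\label{R1}
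\end{align}
Formula \eqref{R1} is Taylor's formula for $l^{(2)}$, so it needs no further derivative. Substitute $\tilde\theta$ into the sum in \eqref{tay}. The terms of degree at most $M$ in $P_n-P$ cancel by \eqref{rec}. The remaining terms are $\prec\ep^{M+1}$ by Lemma \ref{alg}.

To estimate the remainder, fix a smooth $\omega:R\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$. Put $\chi(\theta)=\omega(|\theta|^2/r^2)\theta$ and $V=\chi(\tilde\theta)$. Then $V\in B_r$, and $V=\tilde\theta$ on $\mathcal E$. The first two derivatives of $\chi$ have norms bounded independently of $p$. Hence, for $a\ne b$,
$$
|V|\le|\tilde\theta|,\qquad|\Delta_aV|\lesssim|\Delta_a\tilde\theta|,\qquad
|\Delta_a\Delta_bV|\lesssim|\Delta_a\Delta_b\tilde\theta|+|\Delta_b\tilde\theta|\bigl(|\Delta_a\tilde\theta|+|\Delta_a\tilde\theta^b|\bigr).
$$
Thus $V$ satisfies \eqref{prec} with $\sigma=\ep$ and $m=2$. In particular, $\sqrt p\,\|\Delta_aV\|_t\lesssim\ep^2$.

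Let $Y_a=R(X_a;V)$. Apply Lemma \ref{dec} under the integral in \eqref{R0}, with $F=l^{(s)}$, $\vartheta=wV$, $\vartheta'=wV^a$, $U_i=V$ and $U_i'=V^a$. Condition \eqref{env} holds by A.2. We get
$$
\|Y_a\|_2\lesssim\sqrt p\,\ep^{M+1},\qquad\|E_aY_a\|_2\lesssim\ep^{M+1}.
$$
For $b\ne a$, put $y_t=tV+(1-t)V^b\in B_r$. Then $\Delta_bY_a=\int_0^1\nabla R(X_a;y_t)\Delta_bV\,dt$. Apply Lemma \ref{dec} to \eqref{R1}, with $\vartheta=wy_t$ and arguments $y_t,\dots,y_t,\Delta_bV$. The primed vectors are again obtained by exchanging $X_a$ and $X_a'$. This gives
$$
\|\Delta_bY_a\|_2\lesssim\sqrt p\,\ep^{M+1}n^{-1/2}.
$$
Lemma \ref{avg} with $t=2$ now yields
$$
\|P_nR(V)\|_2\le\frac1n\sum_a\|E_aY_a\|_2+\frac1n\Bigl\|\sum_a\bar E_aY_a\Bigr\|_2\lesssim\ep^{M+1}+\ep^{M+2},
$$
and \eqref{root} follows.

\medskip\noindent
-\textit{ Proof of \eqref{mainbound} }-\\
Let $\Omega_0=\Omega\cap\mathcal G\cap\mathcal E$. On this event, \eqref{inv} gives
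$$
|\hat\theta|\le\delta+4|\theta_1|,\qquad|\hat\theta-\tilde\theta|\le\delta+4|\nabla L_n(\tilde\theta)| .
$$
Hence $\|\one_{\Omega_0}\hat\theta\|_s\lesssim\ep$ and $\|\one_{\Omega_0}(\hat\theta-\tilde\theta)\|_2\lesssim\ep^{s-1}$. Since $\Pi$ has no linear term, A.4 gives, on $\Omega_0$,
$$
|\Phi(\hat\theta)-\Pi(\tilde\theta)|\lesssim|\hat\theta|^s+(|\hat\theta|+|\tilde\theta|)\,|\hat\theta-\tilde\theta| .
$$
The difference $\Pi(\tilde\theta)-Q$ consists of terms of degree at least $s$, so it is $\prec\ep^s$ by Lemma \ref{alg}. Therefore $E[|\Phi(\hat\theta)-Q|\one_{\Omega_0}]\lesssim\ep^s$.

Outside $\Omega_0$ we use the boundedness of $\Phi$ on $B_r$ and the inequality $|Q|\le1+|Q|^s$:
\begin{align*}
E[|\Phi(\hat\theta)|\one_{\Omega\setminus\Omega_0}]&\lesssim\Pr(\mathcal G^c)+\Pr(\mathcal E^c)\lesssim\ep^s,\\
E[|Q|\one_{\Omega_0^c}]&\le\Pr(\Omega_0^c)+E|Q|^s\le\Pr(\Omega^c)+C\ep^s .
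\end{align*}
Together with \eqref{EQ}, these estimates prove \eqref{mainbound}.

\medskip\noindent
-\textit{ Cases (a) and (b) }-\\
The event $\mathcal G\cap\{|\theta_1|<r/4\}$ has probability at least $1-C\ep^s$. On it, \eqref{mono} gives
$$
\nabla L_n(\theta)\cdot\theta\le r|\theta_1|-r^2/4<0\qquad\text{whenever }|\theta|=r .
$$
Every maximizer of $L_n$ over $B_r$ is then an interior point, and hence a root. This settles (b). In case (a), concavity shows that $L_n$ decreases strictly along each ray beyond radius $r$. Global maximizers therefore exist, and all of them lie in the interior of $B_r$.\qed

\subsection{Proof of Corollary \ref{fdiv}}\label{pffdiv}
Let $u$ be a unit vector and $1\le j\le s$. The $j$-th derivative of $g(w_{tu})$ in $t$ is a sum of terms of the form $g^{(i)}(w_{tu})$ times a product of at most $j$ directional derivatives of $l$. By A.5 and \eqref{mixed}, its $L^1$ norm is bounded for $tu\in B$. Taylor's formula, Fubini's theorem and polarization give A.4 with a larger $K$. The $\Phi_j$ are obtained by differentiating under the expectation, and there is no constant or linear term because $g(0)=g'(0)=0$.

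The same argument applied to $E[e^{w_\theta}]=1$ gives the Bartlett identities up to order $s-1$. In particular, $\Phi_2=E[\nabla l\,\nabla l^t]=I_p$, so $c_1=p/2$.

The $Q_m$ are the coefficients of the loss at the formal critical point of $(P+t(P_n-P))l$, so they are unchanged by reparametrization. By adding quadratic and cubic terms to the parameter, we may assume that $E[l_{ij}l_k]=E[l_{ijk}l_m]=0$. Then $H_1=P_na$. Put
$$
A(u)=E\bigl[a[u,u]^2\bigr],\quad N(u)=E\bigl[a[u,u](u\cdot\nabla l)^2\bigr],\quad\kappa(u)=E(u\cdot\nabla l)^4-3|u|^4 .
$$
The Bartlett identities and the expansion of $g(w_\theta)$ give
\begin{gather*}
G_2=-T,\qquad G_3[u^3]\cdot u=-3A(u)-6N(u)-\kappa(u),\qquad\Phi_3=\gamma_3T,\\
\Phi_4[u^4]=3A(u)+6\gamma_3N(u)+\gamma_4\kappa(u)+3(1-2\gamma_3+\gamma_4)|u|^4 .
\end{gather*}
Write $z=\theta_1$. From \eqref{rec} and \eqref{Qm}, $\theta_2=H_1z-T[z,z,\cdot\,]/2$ and
\begin{align*}
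Q_3&=z\cdot H_1z+\frac{\gamma_3-3}6T[z^3],\\
Q_4&=\frac12|\theta_2|^2+\theta_2\cdot H_1z+\Bigl(\frac{\gamma_3}2-1\Bigr)T[z,z,\theta_2]+\frac12H_2[z^2]\cdot z+\frac16G_3[z^3]\cdot z+\frac1{24}\Phi_4[z^4].
\end{align*}
Hence $c_{3,2}=N_2+(\gamma_3-3)T_2/6$. Only pairings enter $c_{4,2}$, and $z$ is uncorrelated with $H_1$ and $H_2$. For a standard normal $u$, the means of $A(u)$, $N(u)$, $\kappa(u)$ and $|T[u,u,\cdot\,]|^2$ are $A_1+2A_2$, $N_1+2N_2$, $3\kappa$ and $T_1+2T_2$. Therefore
\begin{align*}
24c_{4,2}={}&36A_2+(15-6\gamma_3)(T_1+2T_2)-9(A_1+2A_2)+(6\gamma_3-24)(N_1+2N_2)\\
&+(3\gamma_4-12)\kappa+3(1-2\gamma_3+\gamma_4)p(p+2).
\end{align*}
Adding $24c_{3,2}$ gives \eqref{c2}.\qed

\subsection{Proof of \eqref{log2} and \eqref{log3}}\label{pflog}
We work with formal series in which $P_n-P$ has degree one. By \eqref{ck}, only degrees up to six matter. Put
$$
W=(P_nZZ^t)^{-1}=I_p+H_1+H_1^2+\cdots,\qquad y=W\,P_n(YZ),\qquad U=(P_n-P)Z^{\otimes4}.
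$$
Since $\tanh t=t-t^3/3+2t^5/15-\cdots$, the likelihood equation up to degree five is
$$
\theta=y+W\bigl(|\theta|^2\theta+U[\theta^3,\cdot\,]/3-2|\theta|^4\theta\bigr).
$$
Its solution to that degree is $\theta=y+|y|^2Wy+WU[y^3,\cdot\,]/3+|y|^4y$. Up to degree six,
\begin{equation}\label{powers}
\begin{gathered}
|\theta|^2=|y|^2+2|y|^2\,y\cdot Wy+\tfrac23U[y^3,Wy]+3|y|^6,\\
|\theta|^4=|y|^4+4|y|^6,\qquad|\theta|^6=|y|^6 .
\end{gathered}
\end{equation}

Given the covariates, $y=\sum_aY_av_a$ with $v_a=WZ_a/n$ is a Rademacher sum with covariance $W/n$. The conditional mean of a quartic form $F[y^4]$ is its Gaussian value minus $2\sum_aF[v_a^4]$. We also have
\begin{gather*}
E[\tr H_1^2]=\frac{p(p+1)}n,\qquad E[(\tr H_1)^2]=\frac{2p}n,\\
E\sum_{i,j,k}U_{ijkk}(H_1)_{ij}=\frac{E|Z|^4-E|Z|^6}n=-\frac{p(p+2)(p+3)}n .
\end{gather*}
Modulo $n^{-4}$, and using \eqref{ols} for the first line, we find
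\begin{align*}
E|y|^2&=\frac{E\tr W}{n}=\frac pn+\frac{p(p+1)}{n^2}+\frac{p(p+1)^2}{n^3},\\
E|y|^4&=\frac{E[(\tr W)^2+2\tr W^2]}{n^2}-\frac{2p(p+2)}{n^3}=p(p+2)\Bigl(\frac1{n^2}+\frac{2p+2}{n^3}\Bigr),\\
E[|y|^2y\cdot Wy]&=\frac{E[\tr W\tr W^2+2\tr W^3]}{n^2}-\frac{2p(p+2)}{n^3}=p(p+2)\Bigl(\frac1{n^2}+\frac{4p+6}{n^3}\Bigr),\\
E\,U[y^3,Wy]&=\frac3{n^2}E\sum_{i,j,k,m}U_{ijkm}(W^2)_{ij}W_{km}=-\frac{9p(p+2)(p+3)}{n^3},\\
E|y|^6&=\frac{p(p+2)(p+4)}{n^3}.
\end{align*}
Substitution into \eqref{powers} gives
$$
E|\theta|^2=\frac pn+\frac{p(3p+5)}{n^2}+\frac{p(6p^2+18p+13)}{n^3},\qquad
E|\theta|^4=p(p+2)\Bigl(\frac1{n^2}+\frac{6(p+3)}{n^3}\Bigr).
$$
Finally, the likelihood ratio is $1+Y\tanh(\theta\cdot Z)$, so up to degree six
$$
D_\varphi(\theta)=\frac{|\theta|^2}2+\Bigl(\frac{\varphi_4}8-1\Bigr)|\theta|^4+\Bigl(\frac{17}6-\frac{5\varphi_4}6+\frac{\varphi_6}{48}\Bigr)|\theta|^6 .
$$
Collecting the coefficients of $n^{-2}$ and $n^{-3}$ proves \eqref{log2} and \eqref{log3}.\qed

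\end{document}
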